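\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Dimension-free duality in dynamic discrete choice models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chiong, Galichon and Shum showed that choice probabilities and payoffs are conjugate variables, and that a linear program recovers the payoffs consistently. We strengthen their duality to a global inequality, in which the social surplus function is supported by a logit surplus function instead of a hyperplane. The smallest scale of this logit is exactly the Lipschitz constant of the map from probabilities to payoffs in the Fisher--Rao metric. For every multinomial probit model it equals $\sqrt{\pi/8}$ times the largest standard deviation of a utility difference, whatever the covariance matrix and the number of alternatives. For every log-concave model the same formula holds up to a universal factor. As a consequence, the mass transport estimator recovers all payoffs simultaneously from a number of observations and simulation draws nearly linear in the inverse of the smallest choice probability.
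\end{abstract}

\maketitle

\section{Introduction}

Since Hotz and Miller (1993), two-step estimators of dynamic discrete choice models have begun by converting conditional choice probabilities (CCPs) into choice-specific values. Chiong, Galichon and Shum (2016; hereafter CGS), building on work of Galichon and Salani\'e (2022), showed that this conversion is an instance of conjugate duality. They proved that it has a unique normalized solution when the utility shocks have full support, and that a linear program, their Mass Transport Approach (MTA), estimates that solution consistently.

These results do not say how far the payoffs move when the probabilities are mismeasured. S{\o}rensen and Fosgerau (2022) characterized when the inversion is continuous, and Brandt, S{\o}rensen and Fosgerau (2026) characterized when it is locally Lipschitz. The constant in the latter theorem depends, in an unspecified way, on the shock distribution, the number of alternatives and the distance to the boundary of the simplex.

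Our first contribution is a global form of the duality, with explicit constants. Let $\G$ be the social surplus function and let $p$ be the choice probabilities at payoffs $w$. The duality theorem of CGS rests on the inequality $\G(w+v)\ge\G(w)+p\cdot v$. We replace it with
\[
\G(w+v)\ \ge\ \G(w)+\kappa\log\sum_y p_ye^{v_y/\kappa},
\]
and show that the best $\kappa$ is the global Lipschitz constant of the inversion, in a suitably weighted norm. Our main theorem evaluates this constant. If $\sigma$ is the largest standard deviation of a difference of two shocks, then $\kappa=\sqrt{\pi/8}\,\sigma$ for every normal distribution, and $\kappa$ is within a universal factor of $\sigma$ for every log-concave distribution. We also bound $\kappa$ for generalized extreme value models, for independent shocks, and for sums of all of these. The number of alternatives appears in none of the bounds, and full support is not needed.

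Our second contribution turns the consistency theorem of CGS into finite-sample bounds. Suppose that there are $N$ observations and $N$ simulation draws, and that the smallest choice probability is $1/J$. Once $N$ exceeds a multiple of $J\log J$, with high probability every solution of the linear program has root mean square error $O(\kappa\sqrt{J/N})$ and maximal error $O(\kappa\sqrt{J\log^3J/N})$, with absolute constants. The first rate is minimax optimal when the probabilities are of comparable size.

The closest earlier work is in optimal transport, where our payoffs are called semi-discrete dual potentials. Delalande and M\'erigot (2023) and Delalande (2022) introduced variance lower bounds for the Hessian of the dual objective that are uniform in the number of atoms. The inequality above is an integrated bound of this kind, and we borrow Delalande's device of smoothing the maximum. Their constants involve the diameter of a compact support and two-sided bounds on the density, which excludes probit and mixed logit. Letrouit and M\'erigot (2024), Letrouit and Manole (2026), Ruan (2026) and Wang and Wang (2026) treat unbounded log-concave distributions, with the aim of stability in Wasserstein distance.\footnote{When the atoms are fixed, as they are here, the quadratic Wasserstein distance between $p$ and $q$ is of order $\|p-q\|_1^{1/2}$, so a bound linear in that distance is not a Lipschitz bound in the probabilities. M\"uller, Nesterov and Shikhman (2022) bound the curvature of $\G$ from above, which controls the forward map rather than its inverse.} On the statistical side, del Barrio, Gonz\'alez-Sanz and Loubes (2024) and Sadhu, Goldfeld and Kato (2023) prove limit theorems for a fixed number of atoms. Pooladian, Divol and Niles-Weed (2023) obtain finite-sample results under compact support, including a $\chi^2$ stability bound for entropic potentials; their two-sample constants depend on the number of atoms in an unspecified way.\footnote{Berry, Linton and Pakes (2004) study sampling and simulation error in demand inversion with many products, and show that the answer depends on the sensitivity of the inverse map.} To our knowledge the exact probit constant, its log-concave counterpart and the coordinatewise bound for the linear program are new.

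Section 2 presents the duality and evaluates its constant. Section 3 treats estimation, and Section 4 concludes. The results we quote are stated in Appendix A, and the proofs are in Appendix B.

\section{Basic Model}

\subsection{The framework}

We use the stationary model of Rust (1987), in the notation of CGS. There is a finite state space $\X$, a choice set $\Y=\{0,\dots,D\}$ with $D\ge1$, and a discount factor $\beta\in[0,1)$. Action $y$ in state $x$ yields $\bar u_y(x)+\eps_y$. The shock vector $\eps$ has a known distribution $Q(\cdot\,;x)$ with finite mean, and Rust's conditional independence assumption holds. With $V$ the ex-ante value function, the agent maximizes $w_y(x)+\eps_y$, where
\[
w_y(x)=\bar u_y(x)+\beta\,\E[V(x')\mid x,y].
\]
We drop $x$ from the notation whenever a single state is under discussion.

Let $\Delta$ be the simplex of probabilities on $\Y$ and $\Delta^\circ$ its relative interior. Operations on vectors are coordinatewise, and $p\wedge q$ is the minimum of $p$ and $q$. We write $\|v\|_p^2=\sum_yp_yv_y^2$, $\Var_p(v)=\|v\|_p^2-(p\cdot v)^2$ and $\osc(v)=\max_yv_y-\min_yv_y$. Negative entropy, relative entropy and the Fisher--Rao distance are
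\[
H(p)=\sum_yp_y\log p_y,\qquad \KL(q,p)=\sum_yq_y\log\frac{q_y}{p_y},\qquad d(p,q)=2\arccos\sum_y\sqrt{p_yq_y}.
\]

\subsection{The social surplus function and its logit minorants}

The social surplus function and its conjugate are
\[
\G(w)=\E\max_{y}(w_y+\eps_y),\qquad \G^*(p)=\sup_w\{p\cdot w-\G(w)\}.
\]
Theorem 1 of CGS states that $p\in\partial\G(w)$ if and only if $w\in\partial\G^*(p)$. Their Theorem 2 states that, under full support, each $p\in\Delta^\circ$ has exactly one $w^0(p)\in\partial\G^*(p)$ with $\G(w^0(p))=0$. The following result joins quantitative versions of the two statements.

\begin{theorem}\label{thm:duality}
For any $Q$ with finite mean and any $\kappa>0$, the following are equivalent.

(i) For all $w,v\in\R^\Y$ and all $p\in\partial\G(w)$,
\begin{equation}\label{eq:minorant}
\G(w+v)\ge\G(w)+\kappa\log\sum_yp_ye^{v_y/\kappa}.
\end{equation}

(ii) The function $\kappa H-\G^*$ is convex on $\Delta$.

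(iii) Each $p\in\Delta^\circ$ has a unique $w^0(p)\in\partial\G^*(p)$ with $\G(w^0(p))=0$, and
\begin{equation}\label{eq:lipschitz}
\|w^0(q)-w^0(p)\|_{p\wedge q}\le\kappa\,d(p,q)\qquad\text{for all }p,q\in\Delta^\circ.
\end{equation}
\end{theorem}

As $\kappa\to\infty$, inequality \eqref{eq:minorant} becomes the definition of a subgradient. For finite $\kappa$, taking conjugates in \eqref{eq:minorant} supplies an upper bound to go with Fenchel's inequality:\footnote{If $-w^0_y(q)$ is read as a scoring rule, (i) expresses its mixability. For smooth scoring rules, the equivalence of mixability with a curvature comparison like (ii) is due to van Erven, Reid and Williamson (2012).}
\[
0\le\G(w)+\G^*(q)-q\cdot w\le\kappa\KL(q,p)\qquad\text{for }p\in\partial\G(w),\ q\in\Delta.
\]

\begin{definition}[Logit scale]
The \emph{logit scale} $\kappa(Q)\in[0,\infty]$ is the infimum of the $\kappa$ for which the statements of Theorem~\ref{thm:duality} hold.
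\end{definition}

By (ii), those statements hold for every positive finite $\kappa\ge\kappa(Q)$. Adding a common shock to all alternatives changes $\G$ by a constant and leaves $\kappa(Q)$ unchanged.

\begin{example}[Logit]
With i.i.d.\ standard Gumbel shocks, $\G(w)=\log\sum_ye^{w_y}+\gamma$, where $\gamma$ is Euler's constant, and $w^0(p)=\log p-\gamma$. Here \eqref{eq:minorant} is an identity at $\kappa=1$, so $\kappa(Q)=1$.\hfill$\blacksquare$
\end{example}

\subsection{The logit scale of standard models}

Define
\[
\sigma(Q)=\max_{y,y'}\sqrt{\Var(\eps_y-\eps_{y'})}.
\]
Call a scalar random variable \emph{$h$-regular} if its distribution function $F$ has a density $f$ with $F(1-F)\le hf$ almost everywhere.\footnote{This is a one-dimensional isoperimetric condition; see Bobkov and Houdr\'e (1997). It does not require log-concavity. For instance, every finite mixture of nondegenerate normals is $h$-regular for some $h$.} Our main result is the following.

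\begin{theorem}\label{thm:main}
For every number of alternatives, the following hold.

(i) If $Q$ is normal, with any mean and any covariance matrix, singular or not, then
\[
\kappa(Q)=\sqrt{\pi/8}\;\sigma(Q).
\]

(ii) There is a universal constant $C$ such that every log-concave $Q$ satisfies
\[
\frac{\sqrt3}{\pi}\,\sigma(Q)\le\kappa(Q)\le C\,\sigma(Q).
\]
The lower bound holds for all $Q$, and the logit model attains it.

(iii) If $Q$ is a generalized extreme value distribution whose margins have unit scale, then $\kappa(Q)\le1$.

(iv) If the $\eps_y$ are independent and $h$-regular, then $\kappa(Q)\le2h$. If $\eps=bT$, with $b\in\R^\Y$ fixed and $T$ $h$-regular, then $\kappa(Q)\le h\osc(b)$.

(v) For sums of independent shock vectors, $\kappa(Q_1*Q_2)\le\kappa(Q_1)+\kappa(Q_2)$.
\end{theorem}

The number $\sqrt{\pi/8}\approx1/1.6$ is the familiar factor that matches the slopes of the binary logit and probit curves at the origin (Amemiya (1981)). Part (i) says that it governs the inversion of every multinomial probit model. No correlation pattern and no enlargement of the choice set produces a larger constant in \eqref{eq:lipschitz} than that of the worst binary submodel.

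The proof of (i) reduces the problem to one dimension by localization. The upper bound in (ii) has $C=2\sqrt{C_P}$, where $C_P$ is the Poincar\'e constant of isotropic log-concave measures. That $C_P$ is universal is the recently proved Kannan--Lov\'asz--Simonovits conjecture (Bizeul, Klartag and Lehec (2026)), which we use nowhere else.\footnote{The earlier bound of Klartag (2023) would give (ii) with $C\sqrt{\log(D+1)}$ in place of $C$.}

\begin{example}[Random coefficients]
Let $\eps_y=a_y\cdot Z$, where $a_y$ is a vector of characteristics and $Z\sim N(0,I)$. With fewer than $D$ characteristics, this model violates full support. Still, $\kappa(Q)=\sqrt{\pi/8}\max_{y,y'}|a_y-a_{y'}|$. Adding independent logit or nested logit errors raises this by at most one. The Monte Carlo design of CGS is a probit with $\sigma(Q)=1$, so its logit scale is about $0.63$.\hfill$\blacksquare$
\end{example}

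Some restriction on $Q$ is unavoidable. By Lemma~\ref{lem:binary} in Appendix B, a finite logit scale forces utility differences to have exponentially bounded tails. Thus \eqref{eq:lipschitz} is false for heavy-tailed shocks, even when they have full support.

\subsection{Stability of the identified payoffs}

The norm in \eqref{eq:lipschitz} gives little weight to rare alternatives. Each individual payoff is nevertheless stable, at the cost of a logarithm.

\begin{theorem}\label{thm:coordinate}
If $\kappa(Q)\le\kappa$ with $0<\kappa<\infty$, then for all $p,q\in\Delta^\circ$ and all $y$,
\[
|w^0_y(q)-w^0_y(p)|\le\kappa\Big(1+\frac12\log\frac1{p_y\wedge q_y}\Big)\osc\Big(\log\frac qp\Big).
\]
\end{theorem}

Coordinatewise control is what the dynamic model requires. As in CGS, set $\bar u_0(x)=0$ for all $x$. Let $\Pi^0$ be the transition matrix under action $0$, and let $W=(w^0_0(x))_{x\in\X}$. Their second step is
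\[
V=-(I-\beta\Pi^0)^{-1}W,\qquad \bar u_y(x)=w^0_y(x)+V(x)-\beta\,\E[V(x')\mid x,y].
\]
The matrix $(I-\beta\Pi^0)^{-1}$ is nonnegative with row sums $1/(1-\beta)$. So if $w^0$ is replaced by any $\hat w$, with transitions held fixed, the resulting flows $\hat u$ satisfy
\begin{equation}\label{eq:flows}
|\hat u_y(x)-\bar u_y(x)|\le|\hat w_y(x)-w^0_y(x)|+\frac{1+\beta}{1-\beta}\max_{x'}|\hat w_0(x')-w^0_0(x')|.
\end{equation}
Together with Theorem~\ref{thm:coordinate}, this bounds the effect of an arbitrary change in the CCPs on the utility flows, with no explicit dependence on $|\X|$ or $|\Y|$.

\section{Finite-sample accuracy of the MTA estimator}

Fix true probabilities $p\in\Delta^\circ$ and write $w^0=w^0(p)$. Throughout this section $\kappa(Q)\le\kappa$ with $0<\kappa<\infty$. Let $\hat p\in\Delta$ estimate $p$, let $\hat Q$ be a finitely supported approximation of $Q$, and let $\hat\G$ be its surplus function. An \emph{MTA estimate} is any vector $\hat w$ with
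\begin{equation}\label{eq:mta}
\hat w\in\operatorname*{argmin}_w\{\hat\G(w)-\hat p\cdot w\},\qquad\hat\G(\hat w)=0.
\end{equation}
This is the dual of the assignment problem solved by CGS. It can have many solutions, and our bounds hold for all of them at once.

\subsection{Arbitrary discretizations of $Q$}

Let $\delta$ be the infimum of $\E\max_y|\eps_y-\hat\eps_y|$ over all couplings of $\eps\sim Q$ and $\hat\eps\sim\hat Q$.

\begin{theorem}\label{thm:any}
Every MTA estimate satisfies
\[
\sum_yp_y\Big(\exp\Big(\frac{\hat w_y-w^0_y-\delta}{2\kappa}\Big)-1\Big)^2\le4\KL(\hat p,p)+\frac{4\delta}\kappa.
\]
\end{theorem}

Theorem 5 of CGS assumes that $\hat p\to p$, and that $\hat Q\to Q$ weakly with bounded second moments. Then $\delta\to0$, so for distributions of finite logit scale Theorem~\ref{thm:any} gives their conclusion with a rate. It also applies when some $\hat p_y$ vanish. For sample frequencies based on $n$ observations, $\E\KL(\hat p,p)\le\E\sum_y(\hat p_y-p_y)^2/p_y=D/n$.

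\subsection{Discretization by simulation}

For $S$ independent draws, $\delta$ typically decays like $S^{-1/D}$ when $D$ is large. The estimator does much better than this suggests. We assume here that $\eps_0$ is nonrandom. This costs nothing, since subtracting $\eps_0-\E\eps_0$ from every shock leaves $\G$ unchanged and shifts $\hat w$ by a known scalar.

\begin{theorem}\label{thm:rate}
Let $\hat p$ be the frequencies of $n$ independent draws from $p$, and let $\hat Q$ be the empirical distribution of $S$ independent draws from $Q$. Put $N=\min(n,S)$ and $J=1/\min_yp_y$. There is an absolute constant $C$ with the following property. If $\tau\ge1$ and $N\ge CJ(\log J+\tau)$, then with probability at least $1-e^{-\tau}$ every MTA estimate satisfies
\begin{align}
|\hat w_y-w^0_y|&\le C\kappa\sqrt{\frac{J\log^3(e/p_y)+\tau/p_y}{N}}\qquad\text{for all }y\in\Y,\label{eq:sup}\\
\|\hat w-w^0\|_p&\le C\kappa\sqrt{\frac{J+\tau\log J}{N}}.\label{eq:l2}
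\end{align}
\end{theorem}

The distribution $Q$ enters only through $\kappa$. No density is required, and ties are allowed. The theorem also bounds the diameter of the solution set of \eqref{eq:mta}, whose size CGS assessed by simulation.

The sample size condition has the right order. If $p$ is uniform, $J$ is large and $n\le\frac12J\log J$, then with high probability some alternative is never observed (the coupon collector problem), and the solution set is unbounded. The next proposition shows that the rate in \eqref{eq:l2} is optimal when $J$ is of order $D$ and $S\ge n$.

\begin{proposition}\label{prop:lower}
Let the shocks be i.i.d.\ Gumbel with scale $\kappa$, and let $n\ge D+1$. For every estimator $\tilde w$ based on $n$ observations, there is a $p$ with $J\le2(D+1)$ under which $\|\tilde w-w^0(p)\|_p\ge c\kappa\sqrt{(D+1)/n}$ with probability at least $1/7$. Here $c>0$ is an absolute constant.
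\end{proposition}

\subsection{Second step}

Suppose that transitions are known and that the hypotheses of Theorem~\ref{thm:rate} hold in every state, with $\tau+\log|\X|$ in place of $\tau$. Let $\kappa$ and $J$ now be maxima over states, and $N$ the minimum. A union bound and \eqref{eq:flows} give, with probability at least $1-e^{-\tau}$,
\[
\max_{x,y}|\hat u_y(x)-\bar u_y(x)|\le\frac{2C\kappa}{1-\beta}\sqrt{\frac{J\big(\log^3(eJ)+\log|\X|+\tau\big)}{N}}.
\]
Independence across states is not used, so the same simulation draws may serve all states that share a shock distribution.

\section{Conclusion}

A single constant, the logit scale, controls the curvature of the conjugate surplus function, the stability of CCP inversion and our bounds on the mass transport estimator. For probit models it is determined exactly by the worst pair of alternatives, and for log-concave models it is determined by that pair up to a universal factor. We have not found the best factor in the log-concave case. We also do not know whether the power $3$ of the logarithm in \eqref{eq:sup} can be lowered.

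\appendix

\section{Background results}

\subsection{Convex analysis}

The function $\G$ is convex and nondecreasing, and $\G(w+c)=\G(w)+c$ for scalars $c$. The domain of $\G^*$ is $\Delta$. It is continuous there and subdifferentiable on $\Delta^\circ$, and $p\in\partial\G(w)$ is equivalent to Fenchel's equality $\G(w)+\G^*(p)=p\cdot w$ (Rockafellar (1970), Theorems 10.2, 23.4 and 23.5). Also, $p\in\partial\G(w)$ if and only if some $Y\sim p$, jointly distributed with $\eps$, maximizes $w_y+\eps_y$ almost surely (S{\o}rensen and Fosgerau (2022)).

\subsection{Log-concave measures}

A probability measure is log-concave if and only if it is a point mass or has a log-concave density on the affine hull of its support. The class is closed under affine maps, convolution, conditioning on convex sets and weak limits (Borell (1974, 1975)).

Let $Z$ be log-concave in $\R^k$ and isotropic, meaning that it has mean zero and identity covariance. Theorem 1.1 of Bizeul, Klartag and Lehec (2026) states that there is a universal $C_P$ such that $\Var f(Z)\le C_P\E|\nabla f(Z)|^2$ for all smooth $f$ with finite variance.

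Suppose also that $Z$ has a smooth positive density $e^{-U}$, and put $\mathcal Lf=\operatorname{div}\nabla f-\nabla U\cdot\nabla f$. For $f\in C_c^\infty$ and smooth $g$ we have $\E[g\mathcal Lf]=-\E[\nabla g\cdot\nabla f]$, and
\begin{equation}\label{eq:bochner}
\E\|\nabla^2f\|_{\rm HS}^2\le\E(\mathcal Lf)^2,\qquad\E|\nabla f|^2\le C_P\,\E(\mathcal Lf)^2.
\end{equation}
The first inequality is Bochner's formula with $\nabla^2U\ge0$. The second follows from $\E|\nabla f|^2=-\E[(f-\E f)\mathcal Lf]$ and the Poincar\'e inequality. The functions $\mathcal Lf$ with $f\in C_c^\infty$ are dense among mean-zero square-integrable functions (Cordero-Erausquin, Fradelizi and Maurey (2004)).

\subsection{Probability inequalities}

We use the following from Boucheron, Lugosi and Massart (2013). The Efron--Stein inequality bounds the variance of a function of independent arguments by the sum of its expected conditional variances in each argument. Bernstein's inequality implies that if $X$ has constant sign and $|X|\le b$, then the average $\bar X$ of at least $N$ independent copies satisfies
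\begin{equation}\label{eq:bernstein}
\Pr\Big(|\bar X-\E X|>\sqrt{2b|\E X|x/N}+bx/N\Big)\le2e^{-x}.
\end{equation}
If instead $X$ is a $1$-Lipschitz function of a standard logistic variable, its subexponential version gives the same probability bound for the threshold $C(\sqrt{x/N}+x/N)$, with $C$ absolute.

\section{Proofs}

For $\eta>0$ let $\varphi_\eta(u)=\eta\log\sum_ye^{u_y/\eta}$. Its gradient $\rho(u)$ lies in $\Delta^\circ$, and its Hessian is $B(u)=\eta^{-1}(\operatorname{diag}\rho-\rho\rho^\top)$. Put $\G_\eta(w)=\E\varphi_\eta(w+\eps)$. This smooth function is the surplus function of $\eps+\eta\zeta$, where $\zeta$ is independent of $\eps$ and has i.i.d.\ centered Gumbel coordinates. It satisfies
\begin{equation}\label{eq:smooth}
\G\le\G_\eta\le\G+\eta\log(D+1).
\end{equation}

\begin{lemma}\label{lem:criterion}
For $\kappa>0$, statement (i) of Theorem~\ref{thm:duality} is equivalent to each of the following.\footnote{Inequality \eqref{eq:P} has the form of a mirror Poincar\'e inequality in the sense of Chewi et al.\ (2020).}

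(a) For all $\eta>0$ and all $w,v$,
\begin{equation}\label{eq:P}
\Var\big(v\cdot\rho(w+\eps)\big)\le\kappa\,\E\big[v^\top B(w+\eps)v\big].
\end{equation}

(b) The function $\Gamma(z)=\exp(\G(\kappa\log z)/\kappa)$ is convex on $(0,\infty)^\Y$.

\noindent When these hold, for all $\eta,w,v$,
\begin{equation}\label{eq:gap}
\Var_{\nabla\G_\eta(w)}(v)\le(\kappa+\eta)\,v^\top\nabla^2\G_\eta(w)v.
\end{equation}
\end{lemma}

\begin{proof}
\emph{(i) implies (a).} Let $P(u)\in\partial\G(u)$ be the law of the smallest maximizer of $u_y+\eps_y$. Expanding \eqref{eq:minorant} gives, uniformly in $u$,
\[
\G(u+tv)+\G(u-tv)-2\G(u)\ge t^2\Var_{P(u)}(v)/\kappa-O(|t|^3).
\]
Put $u=w+\eta\zeta$, average over $\zeta$, divide by $t^2$ and let $t\to0$. With $Y$ the smallest maximizer of $w_y+\eps_y+\eta\zeta_y$, this gives
\[
\kappa\,v^\top\nabla^2\G_\eta(w)v\ge\E\big(v_Y-\E[v_Y\mid\zeta]\big)^2\ge\Var\big(\E[v_Y\mid\eps]\big).
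\]
The last step is Jensen's inequality conditional on $\eps$, together with independence. Since $\E[v_Y\mid\eps]=v\cdot\rho(w+\eps)$, this is \eqref{eq:P}.

\emph{(a) implies \eqref{eq:gap} and (b).} Let $p=\nabla\G_\eta(w)=\E\rho$. Then $\Var_p(v)=\Var(v\cdot\rho)+\E\Var_\rho(v)$ and $\Var_\rho(v)=\eta\,v^\top Bv$, which gives \eqref{eq:gap}. Put $\lambda=\kappa+\eta$ and $\Gamma_\eta(z)=\exp(\G_\eta(\lambda\log z)/\lambda)$. At $w=\lambda\log z$,
\[
\frac{d^2}{dt^2}\Big|_{t=0}\Gamma_\eta\big(z(1+tv)\big)=\Gamma_\eta(z)\big(\lambda\,v^\top\nabla^2\G_\eta(w)v-\Var_p(v)\big)\ge0.
\]
So $\Gamma_\eta$ is convex, and so is its pointwise limit $\Gamma$ as $\eta\to0$.

\emph{(b) implies (i).} Let $p\in\partial\G(w)$, $z=e^{w/\kappa}$ and $b=e^{v/\kappa}-1$. The subgradient inequality gives $\Gamma(z(1+tb))\ge\Gamma(z)\prod_y(1+tb_y)^{p_y}$ for $t\in[0,1]$, with equality at $0$. The left side is convex in $t$, and its right derivative at $0$ is therefore at least $\Gamma(z)\,p\cdot b$. Hence $\Gamma(z(1+b))\ge\Gamma(z)(1+p\cdot b)$, which is \eqref{eq:minorant}.
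\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
\emph{(i) implies (iii).} Let $p\in\Delta^\circ$. A normalized solution $w^0(p)$ exists by Appendix A. If $w^0(p)+v$ is another, then $p\cdot v=0$ by Fenchel's equality and $\sum_yp_ye^{v_y/\kappa}\le1$ by (i). Thus $\sum_yp_y(e^{v_y/\kappa}-1-v_y/\kappa)\le0$, which forces $v=0$.

The kernel of $\nabla^2\G_\eta$ consists of the constant vectors. So there is a unique $w^\eta(p)$ with $\nabla\G_\eta(w^\eta)=p$ and $\G_\eta(w^\eta)=0$, and it is smooth in $p$ by the inverse function theorem. Put $v=w^\eta(p)-w^0(p)$. By \eqref{eq:smooth}, $\G(w^\eta)\le0$ and $p\cdot v=\G_\eta^*(p)-\G^*(p)\ge-\eta\log(D+1)$. Using (i) again,
\[
\sum_yp_y\big(e^{v_y/\kappa}-1-v_y/\kappa\big)\le\eta\log(D+1)/\kappa.
\]
Hence $w^\eta(p)\to w^0(p)$ as $\eta\to0$.

Along a smooth path $p_t$ in $\Delta^\circ$, let $w_t=w^\eta(p_t)$ and $L_t=\nabla^2\G_\eta(w_t)$. Differentiating the two defining equations gives
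\begin{equation}\label{eq:path}
L_t\dot w_t=\dot p_t,\qquad p_t\cdot\dot w_t=0.
\end{equation}
By \eqref{eq:gap}, $\|\dot w_t\|_{p_t}^2\le(\kappa+\eta)\,\dot w_t\cdot\dot p_t$, so $\|\dot w_t\|_{p_t}\le(\kappa+\eta)\|\dot p_t/p_t\|_{p_t}$. For $q\ne p$, put $\theta=d(p,q)/2$ and take the great circle
\[
\sqrt{p_t}=\frac{\sin((1-t)\theta)\sqrt p+\sin(t\theta)\sqrt q}{\sin\theta},\qquad0\le t\le1.
\]
On this path $\|\dot p_t/p_t\|_{p_t}=2\theta$. Each coordinate of $\sqrt{p_t}$ is concave in $t$, so $p_t\ge p\wedge q$. Integrating over $t$ and letting $\eta\to0$ proves \eqref{eq:lipschitz}.

\emph{(iii) implies (ii).} On a segment $p_t=p+tb$ in $\Delta^\circ$, the vector $w_t=w^0(p_t)$ is locally Lipschitz in $t$, and $\frac d{dt}\G^*(p_t)=b\cdot w_t$. Since $d(p_t,p_{t+s})=|s|\,\|b/p_t\|_{p_t}+o(s)$, we have $\|\dot w_t\|_{p_t}\le\kappa\|b/p_t\|_{p_t}$ for almost every $t$. At such $t$,
\[
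\frac{d^2}{dt^2}\G^*(p_t)=b\cdot\dot w_t\le\kappa\|b/p_t\|_{p_t}^2=\kappa\frac{d^2}{dt^2}H(p_t).
\]
So $\kappa H-\G^*$ is convex on $\Delta^\circ$, and on $\Delta$ by continuity.

\emph{(ii) implies (i).} Let $p\in\partial\G(w)$, and let $q\in\Delta$ be proportional to $pe^{v/\kappa}$. The two have the same support, so $p_t=p+t(q-p)$ lies in $\Delta$ for small negative $t$ too. The function
\[
r(t)=\kappa\KL(p_t,p)-\big[\G(w)+\G^*(p_t)-p_t\cdot w\big]
\]
is convex by (ii), and $r(0)=0$. The bracket is nonnegative, so $r(-t)\le O(t^2)$. Convexity gives $r(1)\ge-r(-t)/t$ for small $t>0$, whence $r(1)\ge0$. Therefore
\[
\G(w+v)\ge q\cdot(w+v)-\G^*(q)\ge\G(w)+q\cdot v-\kappa\KL(q,p),
\]
and the last expression equals the right side of \eqref{eq:minorant}.
\end{proof}

Two more lemmas are needed for Theorem~\ref{thm:main}. The first gives the lower bounds, and the second treats shocks that vary along a line.

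\begin{lemma}\label{lem:binary}
Suppose $\kappa(Q)\le\kappa$ with $0<\kappa<\infty$. Fix $w$, $y'$ and a nonempty $\mathcal A\subset\Y\setminus\{y'\}$. Then $T=\max_{y\in\mathcal A}(w_y+\eps_y)-\eps_{y'}$ has the law of a nondecreasing $\kappa$-Lipschitz function of a standard logistic variable.
\end{lemma}

\begin{proof}
In the convex function $\Gamma$, set $z_{y'}=a_0$ and $z_y=a_1e^{w_y/\kappa}$ for $y\in\mathcal A$, and let the other coordinates decrease to zero. The limit is convex in $(a_0,a_1)$. Up to a positive factor, it is the function $\Gamma$ of the binary model with shocks $(0,T)$. That model therefore satisfies Theorem~\ref{thm:duality}(ii). Its conjugate at $(u,1-u)$ is $-\int_u^1F^{-1}(s)\,ds$, where $F^{-1}$ is the quantile function of $T$. Hence $\kappa\log\frac u{1-u}-F^{-1}(u)$ is nondecreasing in $u$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:line}
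Let $T$ be $h$-regular with density $f$ and finite mean. For smooth $g$ with bounded derivative,
\begin{equation}\label{eq:line}
\Var g(T)\le h\Big(\int|g'|\sqrt f\,dt\Big)^2.
\end{equation}
Moreover, for fixed vectors $a,b$, the shocks $\eps=a+bT$ satisfy \eqref{eq:P} with $\kappa=h\osc(b)$.
\end{lemma}

\begin{proof}
Write $g(T)-\E g(T)=\int g'(t)\big(1\{T>t\}-\Pr(T>t)\big)dt$. By Minkowski's inequality its $L^2$ norm is at most $\int|g'|\sqrt{F(1-F)}\,dt$, which gives \eqref{eq:line}.

For $g(t)=v\cdot\rho(w+a+bt)$ we have $|g'|=|v^\top Bb|\le(v^\top Bv)^{1/2}(b^\top Bb)^{1/2}$. Also $b^\top Bb$ is the derivative of $b\cdot\rho(w+a+bt)$, which stays between $\min_yb_y$ and $\max_yb_y$. So $\int b^\top Bb\,dt\le\osc(b)$, and Cauchy--Schwarz in \eqref{eq:line} gives \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\sigma=\sigma(Q)$. If $\sigma=0$, the left side of \eqref{eq:P} vanishes and $\kappa(Q)=0$. So assume $\sigma>0$.

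\emph{Lower bounds in (i) and (ii).} Let $\kappa(Q)\le\kappa$ with $0<\kappa<\infty$, and apply Lemma~\ref{lem:binary} to the difference $T=\eps_y-\eps_{y'}$ of largest variance. The standard logistic variance is $\pi^2/3$, so $\sigma^2\le\kappa^2\pi^2/3$, with equality for the logit model at $\kappa=1$. If $T$ is normal, the slope of its quantile function at $1/2$ is $\sigma\sqrt{2\pi}$. That of the logistic quantile function is $4$. Hence $\kappa\ge\sigma\sqrt{2\pi}/4=\sigma\sqrt{\pi/8}$.

\emph{Upper bound in (i).} We verify \eqref{eq:P} with $\kappa=\sigma\sqrt{\pi/8}$. The reduction to a line is the localization method of Payne and Weinberger (1960) and Lov\'asz and Simonovits (1993), in the extremal form of Fradelizi and Gu\'edon (2004).

Write $\eps=m+AZ$ with $Z\sim N(0,I_k)$. Any two rows of $A$ are at distance at most $\sigma$, so $\osc(A\theta)\le\sigma$ for unit vectors $\theta$. Let $\nu_0$ be the law of $Z$ conditioned on a closed ball $\mathbb B$ centered at zero. Fix $\eta,w,v$ and put
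\[
g(z)=v\cdot\rho(w+m+Az)-c,\qquad\psi(z)=g(z)^2-\kappa\,v^\top B(w+m+Az)v,
\]
where $c$ makes $\int g\,d\nu_0=0$. It suffices to prove $\int\psi\,d\nu_0\le0$, since $\rho$ and $B$ are bounded and we may then let the ball grow.

Let $\mathcal M$ be the set of probability measures $\nu$ on $\mathbb B$ such that $\int g\,d\nu=0$ and $e^{|z|^2/2}\nu(dz)$ is log-concave after normalization. This set is weakly compact and contains $\nu_0$. Among the maximizers of $\int\psi\,d\nu$ on $\mathcal M$, choose one, $\nu$, whose barycenter has the largest norm.

Suppose that the affine hull of the support of $\nu$ has dimension at least two. Take $z_0$ in the relative interior of the support, and let $\theta$ range over the unit circle of a plane parallel to that hull. The integral of $g\,d\nu$ over $\{\theta\cdot(z-z_0)\ge0\}$ is continuous and odd in $\theta$, so it vanishes for some $\theta$. Both of the corresponding half-spaces have positive mass, and both conditional laws belong to $\mathcal M$. Since $\nu$ is a mixture of them, both are maximizers. Their barycenters differ, so one has a larger norm than the barycenter of $\nu$. This is a contradiction.

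If $\nu$ is a point mass, then $g$ vanishes at that point and $\int\psi\,d\nu\le0$. Otherwise $\nu$ is the law of $z_0+\theta T$, where $|\theta|=1$ and $T$ has a density $f$ with $e^{t^2/2}f(t)$ log-concave. For $t$ interior to the support of $f$, there is then a number $a$ with $f(t+s)\le f(t)e^{as-s^2/2}$ for all $s$. Let $\Phi$ be the standard normal distribution function. Integrating over $s<0$ and over $s>0$ gives
\[
F(t)\le f(t)\frac{\Phi(-a)}{\Phi'(a)},\qquad1-F(t)\le f(t)\frac{\Phi(a)}{\Phi'(a)}.
\]
Since $F(1-F)=(F^{-1}+(1-F)^{-1})^{-1}$, with the exponents denoting reciprocals,
\[
F(t)(1-F(t))\le f(t)\frac{\Phi(a)\Phi(-a)}{\Phi'(a)}\le\sqrt{\pi/8}\,f(t).
\]
For the last step, $4\Phi(a)\Phi(-a)$ is the probability that a standard normal vector in the plane falls outside the square $[-|a|,|a|]^2$. This is at most $e^{-a^2/2}$, the probability of falling outside the inscribed disc. Thus $T$ is $\sqrt{\pi/8}$-regular. Lemma~\ref{lem:line} with $b=A\theta$ gives $\int\psi\,d\nu\le0$, and so $\int\psi\,d\nu_0\le0$.

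\emph{Upper bound in (ii).} Subtract $\eps_0$ from every shock. Then $\eps=m+AZ$, where $Z$ is isotropic and log-concave and the rows of $A$ have norm at most $\sigma$. We verify \eqref{eq:P} with $\kappa=2\sigma\sqrt{C_P}$. We may assume that $Z$ has a smooth positive density: replace it by $\sqrt{1-r}\,Z+\sqrt r\,Z'$, with $Z'$ independent standard normal, and let $r\to0$ at the end.

Put $g(z)=v\cdot\rho(w+m+Az)$ and $\xi(z)=A^\top\rho(w+m+Az)$. Then $|\xi|\le\sigma$, and the Jacobian of $\xi$ is $A^\top BA$. For $f\in C_c^\infty$, integrate $\nabla f\cdot\nabla(\xi\cdot\nabla f)$ by parts and use \eqref{eq:bochner}:
\[
\E\big[(A\nabla f)^\top B(A\nabla f)\big]=-\E\big[(\xi\cdot\nabla f)\mathcal Lf\big]-\E\big[\xi^\top\nabla^2f\,\nabla f\big]\le2\sigma\sqrt{C_P}\,\E(\mathcal Lf)^2.
\]
By Cauchy--Schwarz for the nonnegative form $B$,
\[
\big(\E[g\mathcal Lf]\big)^2=\big(\E[v^\top BA\nabla f]\big)^2\le2\sigma\sqrt{C_P}\;\E[v^\top Bv]\;\E(\mathcal Lf)^2.
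\]
Letting $\mathcal Lf\to g-\E g$ in $L^2$ gives \eqref{eq:P}.

\emph{Part (iii).} The distribution function is $\exp(-\Lambda(e^{-u}))$, where $\Lambda(z)=\int\max_y(a_yz_y)\,\nu(da)$ for a finite measure $\nu$ on $\Delta$ (Resnick (1987), Chapter 5). Then $\G(w)=\log\Lambda(e^w)+\gamma$. At $\kappa=1$ the function $\Gamma=e^\gamma\Lambda$ is convex, so Lemma~\ref{lem:criterion} applies.

\emph{Part (iv).} The second claim is Lemma~\ref{lem:line}. For the first, the derivative of $v\cdot\rho(w+\eps)$ in $\eps_y$ is $(Bv)_y=\eta^{-1}\sum_{j\ne y}\rho_y\rho_j(v_y-v_j)$. Hence
\[
(Bv)_y^2\le B_{yy}\,\omega_y,\qquad\text{where }\omega_y=\eta^{-1}\sum_j\rho_y\rho_j(v_y-v_j)^2.
\]
Since $\int B_{yy}\,d\eps_y=1$, inequality \eqref{eq:line} bounds the expected conditional variance in $\eps_y$ by $h\,\E\omega_y$. As $\sum_y\omega_y=2v^\top Bv$, the Efron--Stein inequality gives \eqref{eq:P} with $\kappa=2h$.

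\emph{Part (v).} Apply the Efron--Stein inequality to $v\cdot\rho(w+\eps^1+\eps^2)$. Bound each conditional variance by \eqref{eq:P}, absorbing the other summand into $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coordinate}]
Use \eqref{eq:path} on the segment $p_t=(1-t)p+tq$. Put $\lambda=\kappa+\eta$, $b_t=\dot p_t/p_t$ and $M=\operatorname{diag}(p_t)^{-1}L_t$. The matrix $L_t$ has zero row sums and nonpositive off-diagonal entries, so $e^{-sM}$ is a stochastic matrix for $s\ge0$. Moreover, $M$ is self-adjoint for $\|\cdot\|_{p_t}$. By \eqref{eq:gap}, its eigenvalues on vectors of $p_t$-mean zero are at least $1/\lambda$. Both $b_t$ and $\dot w_t$ have $p_t$-mean zero, so $\dot w_t=\int_0^\infty e^{-sM}b_t\,ds$. Therefore
\[
|\dot w_{t,y}|\le\|b_t\|_\infty\int_0^\infty\min\big\{1,\,p_{t,y}^{-1/2}e^{-s/\lambda}\big\}ds=\lambda\Big(1+\frac12\log\frac1{p_{t,y}}\Big)\|b_t\|_\infty.
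\]
We have $p_{t,y}\ge p_y\wedge q_y$ and $\|b_t\|_\infty\le\osc(b_t)$. With $r=q/p$, the coordinate $b_{t,j}=(r_j-1)/(1+t(r_j-1))$ increases with $r_j$ and integrates to $\log r_j$. So $\int_0^1\osc(b_t)\,dt=\osc(\log r)$. Integrate over $t$ and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
We have $|\hat\G-\G|\le\delta$ everywhere. Put $v=\hat w-w^0$ and $r=pe^{(v-\delta)/\kappa}$. Since $\G(\hat w)\le\delta$, inequality \eqref{eq:minorant} gives $\sum_yr_y\le1$. Optimality of $\hat w$ gives $\hat p\cdot v\ge\hat\G(\hat w)-\hat\G(w^0)\ge-\delta$. Hence
\[
\KL(\hat p,r)=\KL(\hat p,p)-(\hat p\cdot v-\delta)/\kappa\le\KL(\hat p,p)+2\delta/\kappa.
\]
For any positive vector $q$ of total mass at most one, the inequality $\log x\le x-1$ yields $\KL(\hat p,q)\ge2-2\sum_y\sqrt{\hat p_yq_y}\ge|\sqrt{\hat p}-\sqrt q|^2$. Applying this to $r$ and to $p$,
\[
|\sqrt r-\sqrt p|^2\le2\KL(\hat p,r)+2\KL(\hat p,p)\le4\KL(\hat p,p)+4\delta/\kappa.\qedhere
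\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We show that the set of alternatives whose error exceeds a given level loses half of its mass each time the level rises slightly. This adapts the truncation method of De Giorgi and Stampacchia (see Stampacchia (1965)) to the simulated problem.

By rescaling, assume $\kappa=1$. The letter $C$ denotes absolute constants that may change from line to line. Note that $J\ge D+1\ge2$. For $g\in\R^\Y$ put
\[
f_g(\eps)=\max_y(w^0_y+g_y+\eps_y)-\max_y(w^0_y+\eps_y),
\]
and let $\mu(g)$ and $\hat\mu(g)$ be its means under $Q$ and $\hat Q$. Define
\[
R(g)=\mu(g)-p\cdot g\ge0,\qquad\hat R(g)=\hat\mu(g)-\hat p\cdot g.
\]
For any MTA estimate, $v=\hat w-w^0$ minimizes $\hat R$.

\textbf{First step: truncations of the error.} We claim that $\hat R(g)\le0$ whenever $g_y=\chi(v_y)$ for a nondecreasing $1$-Lipschitz function $\chi$. Put $g'=v-g$. For every $u\in\R^\Y$,
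\[
\max_y(u_y+g_y)+\max_y(u_y+g'_y)\le\max_yu_y+\max_y(u_y+v_y).
\]
Indeed, let $i$ and $j$ attain the two maxima on the left. If $v_i\ge v_j$, then $g'_j\le g'_i$ and the left side is at most $u_j+(u_i+v_i)$. Otherwise $g_i\le g_j$ and it is at most $u_i+(u_j+v_j)$. Averaging over the draws gives $\hat R(g)+\hat R(g')\le\hat R(v)\le\hat R(g')$, which proves the claim.

\textbf{Second step: curvature.} For $0<m\le1/2$ and $0<s\le1$, let $\mathcal F(m,s)$ be the set of $g$ in $[0,s]^\Y\cup[-s,0]^\Y$ with $p\{y:g_y\ne0\}\le m$. For such $g$, \eqref{eq:minorant} gives $R(g)\ge\log\sum_yp_ye^{g_y}-p\cdot g$. The second derivative of $t\mapsto\log\sum_yp_ye^{tg_y}$ is the variance of $g$ under a tilted law. For $t\in[0,1]$ that law is at least $p/e$, so the variance is at least $\Var_p(g)/e$. By Cauchy--Schwarz, $\Var_p(g)\ge(1-m)\|g\|_p^2$. Thus
\begin{equation}\label{eq:curv}
R(g)\ge\frac{\Var_p(g)}{2e}\ge\frac{\|g\|_p^2}{11}\qquad\text{for }g\in\mathcal F(m,s).
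\end{equation}

\textbf{Third step: fluctuations.} Fix $m$, $s$ and $t\ge1$, and put $\ell=Jm\log(e/m)+t$. We claim that, with probability at least $1-16e^{-t}$, every $g\in\mathcal F(m,s)$ satisfies
\begin{equation}\label{eq:fluct}
|\hat R(g)-R(g)|\le C\sqrt{s\,(R(g)+sm)\,\ell/N}+Cs\ell/N.
\end{equation}
For $j\ge0$, let $g^j$ be $g$ rounded toward zero to multiples of $s2^{-j}$, and let $g^{-1}=0$. Each $g^j$ determines $g^{j-1}$. The support of $g^j$ has at most $Jm$ elements, and the number of such supports is at most $m^{-Jm}(1+m)^{D+1}\le(e/m)^{Jm}$. So $g^j$ takes at most
\[
2\,(e/m)^{Jm}\,2^{jJm}\le2e^{(j+1)(\ell-t)}
\]
values. The increments $X_j=f_{g^j}-f_{g^{j-1}}$ all have the sign of $g$, satisfy $|X_j|\le s2^{-j}$, and sum to $f_g$. In particular $|\E X_j|\le|\mu(g)|$.

Apply \eqref{eq:bernstein} with $x=(j+1)\ell$ to every possible $X_j$. The total failure probability is at most $4\sum_{j\ge0}e^{-(j+1)t}\le8e^{-t}$. Summing the bounds over $j$ gives
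\[
|\hat\mu(g)-\mu(g)|\le C\sqrt{s|\mu(g)|\ell/N}+Cs\ell/N.
\]
The same argument applies to the functions $y\mapsto g_y$ and the observed choices. It bounds $|(\hat p-p)\cdot g|$ by the same expression with $|p\cdot g|$ in place of $|\mu(g)|$. Since $|p\cdot g|\le sm$ and $|\mu(g)|\le R(g)+sm$, we obtain \eqref{eq:fluct}.

\textbf{Fourth step: halving.} Suppose that \eqref{eq:fluct} holds, that $\ell\le Nm$, and that $g\in\mathcal F(m,s)$ has $\hat R(g)\le0$. Solving \eqref{eq:fluct} for $R(g)$ gives $R(g)\le C_1s\sqrt{m\ell/N}$ for an absolute $C_1\ge1$. Make the deterministic choice
\[
s=22\,C_1\sqrt{\ell/(Nm)}.
\]
If $s\le1$, then $\ell\le Nm$, and \eqref{eq:curv} gives $\|g\|_p^2\le s^2m/2$. Consequently
\begin{equation}\label{eq:halve}
p\{y:|g_y|=s\}\le m/2.
\end{equation}

Use this with $m=2^{-k}$ and $t=\tau+k+4$, for $1\le k\le\bar k=\lfloor\log_2J\rfloor$, and call the resulting values $s_k$. Because $2^k\le J$, we have $s_k\le C\sqrt{(Jk+2^k\tau)/N}$, which is at most one by the assumption on $N$. The $\bar k$ events \eqref{eq:fluct} hold together with probability at least $1-e^{-\tau}/4$. We work on their intersection. Put $r_0=0$ and
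\[
r_k=s_1+\dots+s_k\le C\sqrt{(Jk^3+2^k\tau)/N}.
\]
Let $c$ be a median of $v$ under $p$. We claim that
\begin{equation}\label{eq:tails}
p\{v>c+r_k\}\le2^{-k-1}\quad\text{and}\quad p\{v<c-r_k\}\le2^{-k-1}\qquad(0\le k\le\bar k).
\end{equation}
This is true for $k=0$. If it is true for $k-1$, then the vectors
\[
\min\{(v-c-r_{k-1})_+,\,s_k\}\qquad\text{and}\qquad-\min\{(c-r_{k-1}-v)_+,\,s_k\}
\]
belong to $\mathcal F(2^{-k},s_k)$. They have $\hat R\le0$ by the first step, so \eqref{eq:halve} gives \eqref{eq:tails} for $k$.

For a given $y$, take $k=\lfloor\log_2(1/p_y)\rfloor\le\bar k$. Then $2^{-k-1}<p_y$, so $|v_y-c|\le r_k$. Summing over levels also gives
\begin{align*}
\|v-c\|_p^2&\le\sum_{k=1}^{\bar k}2^{1-k}r_k^2\le C\,\frac{J+\tau\log J}N,\\
\sum_yp_y|v_y-c|&\le\sum_{k=1}^{\bar k}2^{1-k}r_k\le C\sqrt{\frac{J+\tau}N}.
\end{align*}
Thus \eqref{eq:sup} and \eqref{eq:l2} hold for $v-c$. It remains to show that $|c|\le C\sqrt{(J+\tau)/N}$.

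\textbf{Fifth step: the normalization.} Since $p\in\partial\G(w^0)$, we can attach to the simulation draws independent choices with law $p$, each optimal for its draw at payoffs $w^0$. Their frequency vector $\hat q$ belongs to $\partial\hat\G(w^0)$. The subgradient inequalities at $w^0$ and $\hat w$ give
\[
\hat q\cdot(v-c)\le\hat\G(\hat w)-\hat\G(w^0)-c\le\hat p\cdot(v-c).
\]
By \eqref{eq:bernstein}, a union bound and the assumption on $N$, we have $\hat p\le2p$ and $\hat q\le2p$ with probability at least $1-e^{-\tau}/4$. Since $\hat\G(\hat w)=0$, on that event
\[
|c|\le|\hat\G(w^0)|+2\sum_yp_y|v_y-c|.
\]
Finally, $\hat\G(w^0)$ averages $S$ independent copies of $\eps_0+\max(w^0_0,T)$, where $T=\max_{y\ne0}(w^0_y+\eps_y)-\eps_0$. This variable has mean $\G(w^0)=0$. As $\eps_0$ is nonrandom, Lemma~\ref{lem:binary} shows that it has the law of a $1$-Lipschitz function of a standard logistic variable. Hence $|\hat\G(w^0)|\le C\sqrt{\tau/N}$ with probability at least $1-e^{-\tau}/4$. None of the events used depends on which solution $\hat w$ is selected, and the proof is complete.
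\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Assouad's method (Tsybakov (2009), Theorem 2.12). Form $M=\lfloor(D+1)/2\rfloor$ disjoint pairs of alternatives, and put $a=\frac18\sqrt{(D+1)/n}$. For $\omega\in\{-1,1\}^M$, give the two members of pair $i$ the probabilities $(1\pm\omega_ia)/(D+1)$, and give any remaining alternative $1/(D+1)$. Then $J\le2(D+1)$.

Two such laws that differ in one sign have $\chi^2$ divergence at most $10a^2/(D+1)$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation. So any estimator of $\omega$ makes at least $M/4$ errors in expectation under some $\omega$. Under that $\omega$ it makes at least $M/8$ errors with probability at least $1/7$.

Here $w^0(p)=\kappa(\log p-\gamma)$. Estimate $\omega_i$ by rounding the first coordinate of $\tilde w$ in pair $i$ to the nearer of its two possible values, which are at least $2\kappa a$ apart. Each error contributes at least $\kappa^2a^2/(2(D+1))$ to $\|\tilde w-w^0(p)\|_p^2$. Since $M\ge(D+1)/3$, the result follows.
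\end{proof}

\end{document}
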